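# Inference robust to outliers with black-box learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the coefficient of a partially linear regression with bounded outcome and treatment. At most $s$ of the $n$ observations are outliers, and the bound $s$ is known. The nuisance functions are fitted by a learner of which we know only the accuracy on clean data. When the outliers are independent of the clean data, as in Huber's model, we construct an estimator that is asymptotically equivalent to double machine learning on the clean sample. It needs the usual rate conditions and $s=o(\sqrt n)$. For learners with polynomial rates, we prove that this condition is necessary in the worst case. We also find the exact thresholds, which can be much lower, for outliers that depend on the data. Our estimator calls the learner a number of times exponential in $s$. For independent outliers, we determine the exact trade-off between calls and outliers tolerated. Under the hardness of learning parities with low noise, no polynomial-time estimator improves in general on the exponent attained by a simple median.

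## 1 Introduction

We consider the partially linear model
$$y_i=\beta d_i+f(x_i)+e_i,\qquad \mathbb E[e_i\mid d_i,x_i]=0,\qquad i=1,\dots,n,\tag{1}$$
in which up to $s$ rows $(y_i,d_i,x_i)$ have been replaced by outliers. For a linear model of fixed dimension, Beyhum (2019) showed that a diverging number of outliers need not affect inference. With sub-Gaussian regressors and errors, an $\ell_1$-penalized estimator has the asymptotic distribution of least squares on clean data if $s\log n=o(\sqrt n)$. We ask how far this conclusion extends when the controls $x_i$ are handled by machine learning.

Without outliers, the standard method is double machine learning (DML). One fits $g_0(x)=\mathbb E[y\mid x]$ and $h_0(x)=\mathbb E[d\mid x]$ and regresses one residual on the other. Any learner may be used, provided that its errors $r$ and $q$ for these two functions tend to zero and $q(r+q)=o(n^{-1/2})$. These conditions say nothing about contaminated data, and they allow a single bad row to ruin both fits. Making the last regression robust does not repair this. Requiring a robust learner gives up the freedom that makes DML useful.

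We therefore treat the learner as a black box, and distinguish two kinds of outliers. *Blind* outliers are independent of the clean data, like records merged in from another population. *Informed* outliers may depend on the clean data, like recording errors that affect particular values.

The main results are easiest to state for bounded $y$ and $d$, a known bound $s$, and polynomial rates. Suppose that, with $m$ clean observations, the root mean squared errors for $g_0$ and $h_0$ are at most $m^{-a}$ and $m^{-b}$, where $a,b\in(0,1/2]$. The DML condition is then
$$\gamma:=b+\min(a,b)>1/2 .$$
There is a procedure that is asymptotically equivalent to clean-data DML, for all such distributions and learners, if and only if $s=o(s^*)$, with $s^*$ as follows.

| Outliers | Further condition on the learner | Calls to the learner | $s^*$ |
|---|---|---|---|
| blind | none | unlimited | $n^{1/2}$ |
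| informed | errors have sub-Gaussian tails | unlimited | $n^{\min(1/2,\,2a)}$ |
| informed | none | unlimited | $n^{1-1/(2\gamma)}$ |
| blind | none, or sub-Gaussian tails | $Q\to\infty$ | $\min\{n^{1/2},\,n^{1-1/(2\gamma)}\log Q\}$ |

By the first row, DML with an arbitrarily fragile learner can be made to tolerate as many Huber outliers as the mean of a bounded variable. By the next two rows, the kind of contamination can change the exponent. For $a=1/8$ and $b=1/2$, the first three thresholds are $n^{1/2}$, $n^{1/4}$ and $n^{1/5}$. The last row gives the computational cost of the first. The impossibility results concern the worst case over distributions and learners, so a particular learner may do better.

**Related literature.** Our results draw on three fields. The first is semiparametric inference with flexible first stages (Robinson, 1988; Belloni et al., 2014; Chernozhukov et al., 2018). Balakrishnan et al. (2023) study its limits when only error bounds on the first stage are known. Gu et al. (2026) improve the product bound when the two nuisance functions are unequally hard to learn. These papers assume clean data. Our balancing step adapts ideas of Javanmard and Montanari (2014) and Athey et al. (2018). Our lower bounds use random sign patterns, as in Robins et al. (2009).

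The second is robust regression, beginning with Huber (1964). Closest to our question, Čížek and Čížková (2026) study the breakdown point of DML. They show that it can be arbitrarily close to zero if the learner is not itself sufficiently robust. Uehara (2026) uses a redescending loss within DML. We assume no robustness of the learner, and we characterize when the clean-data distribution can be recovered.

The third is the theory of reductions from robust learning to ordinary learning. Kearns and Li (1993) train repeatedly on samples small enough to be sometimes clean, and then select a fit. Ben-David et al. (2023) show that learnable classes of distributions remain learnable under additive contamination, but not necessarily under subtractive contamination. Our search over subsamples comes from these two papers. Our device of a rare observation that reveals the distribution comes from the second. Our consensus rule is related to resilience (Steinhardt et al., 2018), and our median rule to median-of-means methods (Lecué and Lerasle, 2020).

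These works bound learning errors, whereas inference requires a remainder of order $o(n^{-1/2})$. Search and selection alone leave a term $r\sqrt{s/n}$ in the remainder bound. We remove this term for blind outliers and prove that it is unavoidable for informed ones.

**Notations.** For a distribution $P$, we write $PZ=\int Z\,dP$ and $\|Z\|=(PZ^2)^{1/2}$. The sup-norm is $\|Z\|_\infty$, and $[k]=\{1,\dots,k\}$. The abbreviation w.p.a. 1 means "with probability approaching one". The relations $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$.

## 2 Partially linear regression

### 2.1 Framework

Let $P$ be the law of $w=(y,d,x)$, where $y,d\in[-1,1]$ and $x$ lies in any measurable space. We take versions of $g_0$ and $h_0$ with values in $[-1,1]$, and set
$$\epsilon=y-g_0(x),\qquad \eta=d-h_0(x),\qquad \beta=\frac{P[\epsilon\eta]}{P\eta^2},\qquad \varphi=\frac{(\epsilon-\beta\eta)\eta}{P\eta^2},\qquad V=P\varphi^2 .$$
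This $\beta$ is the coefficient in (1) whenever (1) holds. The upper bounds do not need (1), and all the distributions in the lower bounds satisfy it. We assume that $P\eta^2$ and $V$ are bounded away from zero.

The clean sample $w_1^\circ,\dots,w_n^\circ$ is i.i.d. with law $P$. We observe $w_1,\dots,w_n$, where $w_i=w_i^\circ$ outside an unknown random set $O$. We know an integer $s=s_n$ such that
$$|O|\le s\ \text{ w.p.a. 1},\qquad s\to\infty,\qquad s/n\to0 .$$
Rows in $O$ are arbitrary, and their values of $y$ and $d$ are clipped to $[-1,1]$.

The contamination is *blind* if $(O,(w_i)_{i\in O})$ is independent of the clean sample. Huber's model $(1-p)P+pG$, with $2np\le s$, is an example. It is *informed* if no such restriction is imposed.

A *learner* is a measurable map from finite data sets to pairs $(g,h)$ of functions of $x$ with values in $[-1,1]$. A data generating process (DGP) consists of $P$, the contamination and the learner. All three may change with $n$. An estimator has the *oracle property* if
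$$\widehat\beta-\beta=\bar\varphi+o_P(n^{-1/2}),\qquad\text{where } \bar\varphi=\frac1n\sum_{i=1}^n\varphi(w_i^\circ).$$
This is the expansion of DML on the clean sample. It implies $\sqrt{n/V}\,(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$.

### 2.2 Estimation procedure

After dropping at most two rows, split the sample into folds $I_1,I_2,I_3$ of size $N=n/3$. Let $P_k$ and $P_k^\circ$ denote averages over the observed and the clean rows of $I_k$, and let $\|f\|_3^2=P_3f^2$. Define
$$A(g,h)=P_3[(y-g)(d-h)],\qquad B(h)=P_3[(d-h)^2].$$
Each procedure below produces a numerator $A$ and a denominator $B$. We run it for the three cyclic rotations of the folds. The estimator is the sum of the three numerators divided by the sum of the three denominators.

**The search estimator $\widehat\beta^S$.** Choose integers $m\le n/6$ and $Q$, and set $\rho^2=(s+\log Q)/N$.

1. *Training.* Draw $Q$ independent uniform subsets of $I_1$ of size $m$. Run the learner on each, obtaining $(g_j,h_j)$ for $j\in[Q]$.
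2. *Selection.* Let $\widehat g$ minimize $P_2[(y-g_j)^2]$ and let $\widehat h$ minimize $P_2[(d-h_j)^2]$ over $j$.
3. *Balancing.* Let $\mathcal C$ be the convex set of vectors $\mu\in[-1,1]^{I_3}$ such that
$$\Big|\frac1N\sum_{i\in I_3}\mu_if(x_i)-P_2[yf]\Big|\le4\rho\|f\|_3+48\rho^2\quad\text{for all }f=\widehat h-h_j,\ j\in[Q].\tag{2}$$
Let $\widetilde g$ be the Euclidean projection of $(\widehat g(x_i))_{i\in I_3}$ on $\mathcal C$. If $\mathcal C$ is empty, leave that vector unchanged.
4. Return $A=A(\widetilde g,\widehat h)$ and $B=B(\widehat h)$.

Selection cannot tell which $h_j$ was trained on clean rows. Step 3 makes this unnecessary, because the error of $\widetilde g$ becomes nearly orthogonal to every difference $\widehat h-h_j$. That step uses only the controls of the third fold, so it cannot fit the noise in that fold.

The other two estimators use $4s$ disjoint blocks of $I_1$, each of size $\lfloor N/(4s)\rfloor$.

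**The consensus estimator $\widehat\beta^C$.** For each $J\subset[4s]$ with $|J|=2s$, train $(g_J,h_J)$ on the union of the blocks in $J$. Return
$$A=\min_{R\subset[4s],\,|R|=s}\ \max_{J\cap R=\emptyset}A(g_J,h_J),$$
and define $B$ from the $B(h_J)$ in the same way.

**The median estimator $\widehat\beta^M$.** Train $(g_j,h_j)$ on block $j$ alone. Return the medians of $A(g_j,h_j)$ and of $B(h_j)$ over $j\in[4s]$, where the median is the $2s$-th smallest value.

### 2.3 Assumptions and results

Let $(\widehat g_m,\widehat h_m)$ be the output of the learner on $m$ i.i.d. draws from $P$. Our assumptions on the learner concern only such clean samples.

**Assumption 2.1.** There are fixed nonincreasing positive sequences $r_m,q_m\to0$ such that, for all $m\le n$,
$$\mathbb E\|\widehat g_m-g_0\|^2\le r_m^2,\qquad \mathbb E\|\widehat h_m-h_0\|^2\le q_m^2 .$$

**Theorem 2.1.** *Let the contamination be blind and let Assumption 2.1 hold. If $m\to\infty$, $Qe^{-12sm/n}\to\infty$ and $\log Q=O(s)$, then*
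$$\widehat\beta^S-\beta=\bar\varphi+O_P\Big(q_m(r_m+q_m)+\frac sn\Big)+o_P(n^{-1/2}).$$
*In particular, take $m=\lfloor n/6\rfloor$ and $Q=\lceil e^{3s}\rceil$. Then $\widehat\beta^S$ has the oracle property if $q_m(r_m+q_m)=o(n^{-1/2})$ and $s=o(\sqrt n)$.*

The proof, in Appendix B, uses Assumption 2.1 only through the fact that the two errors are $O_P(r_m)$ and $O_P(q_m)$ at the chosen $m$. It also gives the following extensions.

**Corollary 2.2.** *Let the contamination be blind, $m=\lfloor n/6\rfloor$ and $Q=\lceil e^{3s}\rceil$.*

*(i) Let $y$ and $d$ have bounded sub-Gaussian norms instead of bounded ranges, and let the learner return real-valued functions. Suppose that Assumption 2.1 holds and that*
$$q_m(r_m+q_m)=o(n^{-1/2}),\qquad (r_m+q_m)\sqrt{\log n}\to0,\qquad s\log n=o(\sqrt n).$$
*After Step 1, clip $y$, $d$ and the fits to $[-M,M]$ and divide them by $M$, where $M=C\sqrt{\log n}$. For $C$ large enough, $\widehat\beta^S$ has the oracle property.*

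*(ii) Let $\nu_0$ be a vector of a fixed number of conditional means of $[-1,1]$-valued components of $w$. Suppose that a learner estimates it from $m$ clean rows with error $o_P(n^{-1/4})$. Let $\psi(w;\nu)$ be a uniformly bounded score such that, for all $\nu$ with components in $[-1,1]$,*
$$\|\psi(\nu)-\psi(\nu_0)\|\le C\|\nu-\nu_0\|,\qquad |P\psi(\nu)-P\psi(\nu_0)|\le C\|\nu-\nu_0\|^2 .$$
*Select each component of $\widehat\nu$ by Steps 1 and 2. If $s=o(\sqrt n)$, the average of $P_3\psi(\widehat\nu)$ over the rotations equals $n^{-1}\sum_i\psi(w_i^\circ;\nu_0)+o_P(n^{-1/2})$.*

For blind outliers, part (i) extends the condition on $s$ of Beyhum (2019) from linear regression to black-box learners. Part (ii) covers the doubly robust score for an average treatment effect, with bounded outcomes and a known overlap bound.

We now turn to informed outliers. Here the tails of the learner's error matter.

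**Assumption 2.2.** There is a constant $\Lambda$ such that, for all $m\le n$ and $t\ge0$,
$$\mathbb P\big(\|\widehat g_m-g_0\|>r_m+\Lambda\sqrt{t/m}\big)\le e^{-t},\qquad \mathbb P\big(\|\widehat h_m-h_0\|>q_m+\Lambda\sqrt{t/m}\big)\le e^{-t}.$$

**Theorem 2.3.** *Let the contamination be informed and let Assumption 2.1 hold.*

*(i) If Assumption 2.2 also holds, then, with $m=\lfloor n/12\rfloor$,*
$$\widehat\beta^C-\beta=\bar\varphi+O_P\Big(q_m(r_m+q_m)+r_m\sqrt{\frac sn}+\frac sn\Big)+o_P(n^{-1/2}).$$

*(ii) With $m=\lfloor n/(12s)\rfloor$,*
$$\widehat\beta^M-\beta=\bar\varphi+O_P\Big(q_m(r_m+q_m)+\frac sn\Big)+o_P(n^{-1/2}).$$

*(iii) Let $\widehat\beta$ be any consistent estimator. Using the fits and the denominator $B$ from one rotation of the median procedure, set*
$$\widehat V=B^{-2}\operatorname*{median}_jP_3\big[(y-g_j-\widehat\beta(d-h_j))^2(d-h_j)^2\big].$$
*Then $\widehat V-V=o_P(1)$.*

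Appendix C contains the proof. By (iii), whenever an estimator has the oracle property, the interval $\widehat\beta\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$.

For polynomial rates, none of the three remainders can be improved. In the remaining statements we fix $a,b\in(0,1/2]$ and set
$$r_m=m^{-a},\qquad q_m=m^{-b},\qquad \Lambda=1,\qquad \gamma=b+\min(a,b).$$
A *procedure* is any randomized estimator that knows $n,s,a,b$ and the space of controls. It may call the learner adaptively on any data sets, real or artificial, and it receives the fitted functions in full. Its computing time is unrestricted.

**Theorem 2.4.** *Consider one of the following classes of sequences of DGPs, with the corresponding $e_n$.*

- *(a) Blind contamination and Assumption 2.1, with or without Assumption 2.2: $e_n=n^{-\gamma}+s/n$.*
- *(b) Informed contamination and both assumptions: $e_n=n^{-\gamma}+n^{-a}\sqrt{s/n}+s/n$.*
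- *(c) Informed contamination and Assumption 2.1: $e_n=(s/n)^\gamma$.*

*There is $c>0$ such that, for every procedure, some sequence in the class satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(|\widehat\beta-\beta|\ge ce_n\big)\ge1/2 .$$
*Moreover, a procedure with the oracle property along all sequences in the class exists if and only if $\sqrt n\,e_n\to0$.*

Appendix D contains the proof. For $\gamma>1/2$, the last statement gives the first three rows of the table. The informed outliers used in the proof are simple: whether a row is altered depends only on that row, and the observed rows are i.i.d.

## 3 Computation

### 3.1 Number of calls to the learner

The median estimator makes $12s$ calls, on at most $n$ rows in total. The search estimator can make exponentially many. The next theorem states what each additional call can achieve.

**Theorem 3.1.** *Let $Q\to\infty$, and consider class (a) of Theorem 2.4. Among procedures that make at most $Q$ calls, both conclusions of Theorem 2.4 hold with*
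$$e_n=n^{-\gamma}+\Big(\frac{s}{n\log Q}\Big)^{\gamma}+\frac sn .$$
*One such procedure satisfies $\widehat\beta-\beta=\bar\varphi+O_P(e_n)+o_P(n^{-1/2})$.*

For $\gamma>1/2$, this gives the last row of the table. With polynomially many calls, the median estimator is therefore optimal up to a factor $\log n$ in $s$, even against blind outliers.

### 3.2 Polynomial-time estimators

One might hope to avoid Theorem 3.1 by inspecting the learner or by using knowledge of the model. Under a standard cryptographic hypothesis (Alekhnovich, 2003; Yu and Steinberger, 2016), this is impossible in general.

**Assumption 3.1 (parities with low noise).** Fix any rational $c\in(0,1)$. Let $\tau$ and $z_1,z_2,\dots$ be independent and uniform in $\mathbb F_2^D$. Let $\zeta_i$ equal $\langle z_i,\tau\rangle$, flipped independently with probability $D^{-c}$. No randomized algorithm running in time polynomial in $D$ distinguishes the pairs $(z_i,\zeta_i)$ from uniform pairs with error probabilities tending to zero.

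**Theorem 3.2.** *Let Assumption 3.1 hold, and let $a,b$ be rational with $1/2<\gamma<1$. Let $s=\lceil n^\omega\rceil$, where $1-1/(2\gamma)<\omega<1/2$. There are finite sets $\mathcal P_n$ of distributions with $O(n)$ binary controls, and a polynomial-time learner, with the following properties.*

- *The learner satisfies Assumptions 2.1 and 2.2 at every $P\in\mathcal P_n$.*
- *No randomized polynomial-time estimator is $\sqrt n$-consistent along all sequences of $P\in\mathcal P_n$ and of Huber contaminations with $2np\le s$.*

By Theorem 2.1, the search estimator has the oracle property along all these sequences. The obstacle is thus purely computational. Both theorems of this section are proved in Appendix E.

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society B*, 80.

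Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*, 81.

Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. *NeurIPS*.

Beyhum, J. (2019). Inference robust to outliers with $\ell_1$-norm penalization. arXiv:1906.01302.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Čížek, P. and Čížková, V. (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

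Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15.

Kearns, M. and Li, M. (1993). Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22.

Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 48.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.

Uehara, E. (2026). SHIFT: robust double machine learning for average dose-response functions under heavy-tailed contamination. arXiv:2605.00176.

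Yu, Y. and Steinberger, J. (2016). Pseudorandom functions in almost constant depth from low-noise LPN. *EUROCRYPT*.

# Appendices

## A Preliminary lemmas

In Appendices A to C, $n$ is large, and deterministic bounds involving the outliers are understood on the event $|O|\le s$.

**Lemma A.1.** *Let $\rho^2=(s+\log Q)/N$. Consider at most $4Q^2$ bounded functions $Z$, chosen independently of the clean rows of $I_k$. Under any contamination, w.p.a. 1, all of them satisfy*
$$|P_kZ-PZ|\le2\rho\|Z\|+5\|Z\|_\infty\rho^2 .$$

**Proof.** By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|P_k^\circ Z-PZ|\le\|Z\|\sqrt{2t/N}+\tfrac43\|Z\|_\infty t/N .$$
Take $t=2N\rho^2$. The union of the failure events has probability at most $8e^{-2s}\to0$. Finally, $|P_kZ-P_k^\circ Z|\le2\|Z\|_\infty s/N\le2\|Z\|_\infty\rho^2$. ∎

**Lemma A.2.** *Let $e_n\to0$. Suppose that, in each rotation, $A-P_3^\circ[\epsilon\eta]$ and $B-P_3^\circ\eta^2$ are $O_P(e_n)+o_P(n^{-1/2})$. Then $\widehat\beta-\beta=\bar\varphi+O_P(e_n)+o_P(n^{-1/2})$.*

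**Proof.** Let $\bar A$ and $\bar B$ be the averages over the rotations. Since $\beta$ is bounded,
$$\bar A-\beta\bar B=(P\eta^2)\bar\varphi+O_P(e_n)+o_P(n^{-1/2}).$$
Divide by $\bar B=P\eta^2+o_P(1)$ and use $\bar\varphi=O_P(n^{-1/2})$. ∎

For functions $g,h$ with values in $[-1,1]$, let
$$Z_{g,h}=(y-g)(d-h)-\epsilon\eta=-(g-g_0)(d-h)-\epsilon(h-h_0).$$
Because $\epsilon$ and $\eta$ are centered given $x$, we have $PZ_{g,h}=P[(g-g_0)(h-h_0)]$. Hence
$$|PZ_{g,h}|\le\|g-g_0\|\,\|h-h_0\|,\qquad\|Z_{g,h}\|\le2\|g-g_0\|+2\|h-h_0\|,\qquad\|Z_{g,h}\|_\infty\le8.\tag{3}$$

## B Proofs of Theorem 2.1 and Corollary 2.2

Fix a rotation, and write $r=r_m$ and $q=q_m$. Since $\log Q=O(s)$, we have $\rho^2\asymp s/n\to0$. Let $\mathcal G$ be generated by $O$, the outlying rows, the clean rows of $I_1$ and the random subsets. The list of fits is $\mathcal G$-measurable. By blindness, the clean rows of $I_2\cup I_3$ are independent of $\mathcal G$.

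### B.1 The list contains an accurate pair

We have $m\le N/2$ and $s\le N/4$. Given $O$, a random subset avoids $O$ with probability at least
$$\prod_{i=0}^{m-1}\Big(1-\frac s{N-i}\Big)\ge\Big(1-\frac{2s}N\Big)^m\ge e^{-12sm/n}.$$
So, w.p.a. 1, one of the $Q$ subsets avoids $O$. Let $(g_*,h_*)$ be the fit on the first such subset, or $(g_1,h_1)$ if there is none. The choice of this subset is independent of the clean sample. Therefore
$$\|g_*-g_0\|=O_P(r),\qquad\|h_*-h_0\|=O_P(q),\qquad P_3^\circ[(h_*-h_0)^2]=O_P(q^2).\tag{4}$$
The last bound is Markov's inequality given $\mathcal G$.

### B.2 Selection and balancing

Let $\mathcal F$ be the set of differences $h_j-h_k$. We apply Lemma A.1 to the following functions and work on the resulting event.

- On $I_2$: the excess losses $(y-g_j)^2-\epsilon^2$ and $(d-h_j)^2-\eta^2$, and $yf$ for $f\in\mathcal F$.
- On $I_3$: the squares $(g_j-g_0)^2$ and $(h_j-h_0)^2$, and $f^2$ and $g_0f$ for $f\in\mathcal F$.

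The excess loss of $g$ has mean $\|g-g_0\|^2$, norm at most $4\|g-g_0\|$ and sup-norm at most $4$. Comparing $\widehat g$ with $g_*$ gives
$$\|\widehat g-g_0\|^2-8\rho\|\widehat g-g_0\|\le\|g_*-g_0\|^2+8\rho\|g_*-g_0\|+40\rho^2 .$$
Completing the squares, and arguing in the same way for $\widehat h$, we obtain
$$\|\widehat g-g_0\|\le\|g_*-g_0\|+15\rho,\qquad\|\widehat h-h_0\|\le\|h_*-h_0\|+15\rho.\tag{5}$$

Let $f$ be any function whose square is listed above. Then $|f|\le2$, so $|\|f\|_3^2-\|f\|^2|\le4\rho\|f\|+20\rho^2$. It follows that
$$\|f\|_3\le\|f\|+5\rho,\qquad\|f\|\le\|f\|_3+7\rho.\tag{6}$$

For $f\in\mathcal F$, we have $P[g_0f]=P[yf]$. Thus
$$|P_3[g_0f]-P_2[yf]|\le4\rho\|f\|+20\rho^2\le4\rho\|f\|_3+48\rho^2 .$$
This shows that $(g_0(x_i))_{i\in I_3}$ belongs to $\mathcal C$.

Let $\Delta_i=\widetilde g_i-g_0(x_i)$ and $\delta=\widehat h-h_0$. Projection on a closed convex set does not increase the distance to a point of that set. By (4), (5) and (6),
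$$\|\Delta\|_3\le\|\widehat g-g_0\|_3=O_P(r+\rho),\qquad\|\delta\|_3=O_P(q+\rho).\tag{7}$$

### B.3 End of the proof of Theorem 2.1

We have
$$A=P_3[\epsilon\eta]-P_3[\epsilon\delta]-P_3[\eta\Delta]+P_3[\Delta\delta],\qquad B=P_3\eta^2-2P_3[\eta\delta]+\|\delta\|_3^2 .$$
All summands are bounded, so the outlying rows contribute $O(s/n)$ to each average. In particular, the two leading terms are within $O(s/n)$ of their clean versions.

Next, condition on $\mathcal G$, the clean rows of $I_2$ and the clean controls of $I_3$. This fixes $\Delta$ and $\delta$. The pairs $(\epsilon_i,\eta_i)$, for $i\in I_3\setminus O$, remain independent, centered and bounded. By Chebyshev's inequality and (7), each of $P_3[\epsilon\delta]$, $P_3[\eta\Delta]$ and $P_3[\eta\delta]$ is
$$O_P\big((r+q+\rho)/\sqrt n+s/n\big).$$

It remains to bound $P_3[\Delta\delta]$. Write $\delta=f_*+(h_*-h_0)$, where $f_*=\widehat h-h_*$. Both $\widetilde g$ and $g_0$ satisfy (2) for $f_*$, and $\|f_*\|_3=O_P(q+\rho)$ by (4), (5) and (6). Hence
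$$|P_3[\Delta f_*]|\le8\rho\|f_*\|_3+96\rho^2=O_P(\rho q+\rho^2).$$
For the other part, we apply the Cauchy–Schwarz inequality to the rows outside $O$ only:
$$|P_3[\Delta(h_*-h_0)]|\le\|\Delta\|_3\big(P_3^\circ[(h_*-h_0)^2]\big)^{1/2}+\frac{4s}N=O_P\big((r+\rho)q+\rho^2\big).$$
Since $\rho q\le\rho^2+q^2$, we conclude that
$$|A-P_3^\circ[\epsilon\eta]|+|B-P_3^\circ\eta^2|=O_P\Big(q(r+q)+\rho^2+\frac{r+q+\rho}{\sqrt n}\Big).\tag{8}$$
Lemma A.2 completes the proof. ∎

### B.4 Proof of Corollary 2.2

**(i)** Take $C$ so large that clipping changes $y$ and $d$ by at most $n^{-2}$ in $L^2(P)$. Their conditional means then change by at most $n^{-2}$, and $P_3^\circ[\epsilon\eta]$ and $P_3^\circ\eta^2$ change by $O_P(n^{-2})$.

Clipping a fit does not increase its distance to a function with values in $[-M,M]$. After division by $M$, (4) therefore holds with rates $(r+n^{-2})/M$ and $(q+n^{-2})/M$. The derivation of (8) from (4) did not use a lower bound on $P\eta^2$, so it applies to the rescaled variables. Multiplying (8) by $M^2$ gives, in the original units, the remainder
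$$O_P\Big(q(r+q)+M^2\rho^2+\frac{M(r+q)+M^2\rho}{\sqrt n}+\frac1n\Big)=o_P(n^{-1/2}).$$
The proof of Lemma A.2 applies, since $\epsilon$ and $\eta$ have bounded fourth moments.

**(ii)** The bound (5), applied to each component, gives $\|\widehat\nu-\nu_0\|=o_P(n^{-1/4})$. The function $\widehat\nu$ is independent of the clean rows of $I_3$. By Chebyshev's inequality and the conditions on $\psi$,
$$P_3\psi(\widehat\nu)-P_3^\circ\psi(\nu_0)=O_P\Big(\frac sn+\|\widehat\nu-\nu_0\|^2+\frac{\|\widehat\nu-\nu_0\|}{\sqrt n}\Big)=o_P(n^{-1/2}).\qquad ∎$$

## C Proof of Theorem 2.3

We treat the numerators. The denominators follow by replacing $(y,g,r_m)$ with $(d,h,q_m)$, and Lemma A.2 then gives the expansions.

**(i)** Let $Q=16^s$, so that $\rho^2\asymp s/n$. There are at most $Q$ sets $J$, and each contains at least $n/12$ rows. Let $(g_J^\circ,h_J^\circ)$ be the fit that would be obtained from the clean sample. By Assumption 2.2 with $t=4s$, outside an event of probability $2\cdot16^se^{-4s}\to0$,
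$$\max_J\|g_J^\circ-g_0\|\le r_m+O(\rho),\qquad\max_J\|h_J^\circ-h_0\|\le q_m+O(\rho).$$
These fits are independent of the clean rows of $I_3$. Lemma A.1 and (3) give
$$E:=\max_J\big|A(g_J^\circ,h_J^\circ)-P_3^\circ[\epsilon\eta]\big|=O_P\big((r_m+\rho)(q_m+\rho)\big).$$

Let $R_*$ be a set of $s$ blocks that includes every block meeting $O$. If $J$ avoids $R_*$, then $(g_J,h_J)=(g_J^\circ,h_J^\circ)$. The choice $R=R_*$ therefore shows that $A\le P_3^\circ[\epsilon\eta]+E$. Conversely, for every $R$ we have $|R\cup R_*|\le2s$, so some $J$ avoids both sets. Thus $A\ge P_3^\circ[\epsilon\eta]-E$. The stated rate follows from $q_m\rho\le q_m^2+\rho^2$.

**(ii)** Let $(g_j^\circ,h_j^\circ)$ be the fit on the clean version of block $j$. Let $E_j=|P_3^\circ Z_{g_j^\circ,h_j^\circ}|$, and let $\bar E$ be the average of the $E_j$. By (3), Assumption 2.1 and the Cauchy–Schwarz inequality,
$$\mathbb E\bar E\le r_mq_m+2(r_m+q_m)/\sqrt N .$$
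Fewer than $s$ indices have $E_j>5\bar E$, and at most $s$ blocks meet $O$. So more than $2s$ of the numbers $A(g_j,h_j)$ lie within $5\bar E+8s/N$ of $P_3^\circ[\epsilon\eta]$, and so does their median. As $m\to\infty$, the term $(r_m+q_m)/\sqrt N$ is $o(n^{-1/2})$.

**(iii)** The expression $(y-g-t(d-h))^2(d-h)^2$ is bounded and Lipschitz in $(g,h,t)$ on bounded sets. Replacing $\widehat\beta$ by $\beta$ thus changes the $4s$ statistics by $o_P(1)$, uniformly. After this replacement, the clean version of each statistic is at expected distance $O(r_m+q_m+n^{-1/2})=o(1)$ from $P[(\epsilon-\beta\eta)^2\eta^2]$. The counting argument in (ii) shows that the median is consistent. Finally, $B=P\eta^2+o_P(1)$ by (ii). ∎

## D Proof of Theorem 2.4

Theorems 2.1 and 2.3 show that $\sqrt n\,e_n\to0$ is sufficient for the oracle property. In case (c) we use $s/n\le(s/n)^\gamma$, which holds because $\gamma\le1$. It remains to prove the lower bounds.

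### D.1 Two hypotheses

**Lemma D.1.** *For each $n$, let $\Pi_0$ and $\Pi_1$ be finite mixtures of DGPs, with coefficients $\beta_0$ and $\beta_1=\beta_0+\Delta_n$, where $\Delta_n>0$. Suppose that every choice of one component for each $n$ gives a sequence in the class considered. Suppose also that the laws of $\widehat\beta$ under $\Pi_0$ and $\Pi_1$ are at total variation distance $o(1)$. Then some sequence satisfies $\liminf\mathbb P(|\widehat\beta-\beta|\ge\Delta_n/2)\ge1/2$. If $\widehat\beta$ has the oracle property along all sequences, then $\sqrt n\,\Delta_n\to0$.*

**Proof.** The events $\{|\widehat\beta-\beta_k|<\Delta_n/2\}$, for $k=0,1$, are disjoint. Their probabilities under the respective $\Pi_k$ sum to at most $1+o(1)$, which gives the first claim.

The oracle property along all sequences gives asymptotic normality uniformly over the components. Let $\bar V$ be an upper bound on $V$, and let $\Phi$ be the standard normal distribution function. Then
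$$\Pi_1(\widehat\beta\le\beta_1)\to\tfrac12,\qquad \Pi_0(\widehat\beta\le\beta_1)\ge\Phi\big(\Delta_n\sqrt{n/\bar V}\big)-o(1).$$
The two probabilities differ by $o(1)$, so $\sqrt n\,\Delta_n\to0$. ∎

### D.2 A hidden confounder

Let $u,v\in[0,1/2]$. For $\ell\in\{-1,1\}$, let $K_\ell$ be the law of $(d,y)\in\{-1,1\}^2$ given by
$$\mathbb E d=v\ell,\qquad\mathbb E[y\mid d]=\tfrac14(d-v\ell)-u\ell .$$
The last quantity lies in $[-7/8,7/8]$. Let $K=(K_1+K_{-1})/2$. Under $K$, both variables are centered and $\mathbb E[yd]=(1-v^2)/4-uv$. We use two kinds of distributions.

- *Confounded:* given $x$, the pair $(d,y)$ has law $K_{\lambda(x)}$, for a function $\lambda$ with values $\pm1$. Then $g_0=-u\lambda$, $h_0=v\lambda$ and $\beta=1/4$.
- *Unconfounded:* the pair $(d,y)$ has law $K$ and is independent of $x$. Then $g_0=h_0=0$ and $\beta=(1-v^2)/4-uv$.

Both kinds satisfy (1), with $P\eta^2\ge3/4$ and $V\ge15/64$. Their coefficients differ by
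$$\Delta_n=uv+v^2/4\ge v(u+v)/4.\tag{9}$$

Let $L=n^3$. Suppose that $x$ is uniform on $[L]$ and that $\lambda$ is drawn uniformly from $\{-1,1\}^L$. The $n$ sampled controls are distinct with probability at least $1-1/n$. Given distinct controls, their signs are independent and uniform. Hence

> $(\ast)$ Averaged over $\lambda$, the law of a confounded sample is within total variation distance $1/n$ of the law of an unconfounded sample.

### D.3 End of the proof

It suffices to obtain, for each term of $e_n$, a gap $\Delta_n$ of that order. We then use the construction for the largest term at each $n$. In every construction the learner is the same under both hypotheses, so we only need to compare the laws of the observed samples. Put $\pi=s/(2n)$. A binomial variable with parameters $(n,\pi)$ is at most $s$ w.p.a. 1.

**The term $s/n$.** Let $x$ be constant, and let the learner return $(0,0)$. Let $H_t$ be the law of two centered signs $(d,y)$ with correlation $t$. Under $H_t$, the learner is exact and $\beta=t$. Since $(1-\pi)H_0+\pi H_1=H_\pi$, a Huber contamination of $H_0$ has the same law as a clean sample from $H_\pi$. The gap is $\pi$.

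**The term $n^{-\gamma}$.** Use $(\ast)$ without outliers, with $u=n^{-a}/2$ and $v=n^{-b}/2$. The learner that returns $(0,0)$ has errors at most $u\le r_m$ and $v\le q_m$ for $m\le n$. It satisfies both assumptions, and (9) gives $\Delta_n\gtrsim n^{-\gamma}$.

**The terms for informed outliers.** Let $x=(j,\xi)$, where $j$ is uniform on $[L]$ and $\xi\in\{-1,1\}^L\cup\{\emptyset\}$. Under the unconfounded distribution, $\xi=\emptyset$. Under the confounded distribution indexed by $\lambda\in\{-1,1\}^L$, the sign is $\lambda_j$. In that case, independently of $(j,d,y)$, we set $\xi=\lambda$ with probability $\pi$ and $\xi=\emptyset$ otherwise.

The learner looks for the first row with $\xi\ne\emptyset$ and returns the functions $j\mapsto-u\xi_j$ and $j\mapsto v\xi_j$. If there is no such row, it returns $(0,0)$. It is exact under the unconfounded distribution. Under a confounded distribution, its errors are $(u,v)$ with probability $(1-\pi)^m\le e^{-\pi m}$, and zero otherwise.

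The contamination sets $\xi=\emptyset$ in every row. It alters at most $s$ rows w.p.a. 1, and $(\ast)$ applies to the observed sample. It remains to choose $u$ and $v$. We use the inequality $e^{-z}\le z^{-\theta}$, valid for $z>0$ and $0<\theta\le1$.

For class (c), take $u=\pi^a/2$ and $v=\pi^b/2$. Then $u^2e^{-\pi m}\le m^{-2a}$ and $v^2e^{-\pi m}\le m^{-2b}$, so Assumption 2.1 holds. By (9), $\Delta_n\gtrsim(s/n)^\gamma$.

For class (b), take $u=n^{-a}/2$ and $v=\sqrt\pi/2$. The error for $g_0$ never exceeds $u\le r_m$. The error for $h_0$ satisfies Assumption 2.1 because $v\le\pi^b$. To check Assumption 2.2, note that for $t\le\pi m$ this error is nonzero with probability at most $e^{-t}$. For $t>\pi m$, it is at most $v\le\sqrt{t/m}$. By (9), $\Delta_n\gtrsim n^{-a}\sqrt{s/n}$.

Lemma D.1 concludes the proof. ∎

## E Proofs for Section 3

**Lemma E.1.** *Let $D\ge1$, $u\le(2D)^{-a}/2$ and $v\le(2D)^{-b}/2$. Suppose that the errors of a learner never exceed $(u,v)$. Suppose also that, for $2D\le m\le n$, both errors vanish with probability at least $1-e^{-m/4}$. Then Assumptions 2.1 and 2.2 hold.*

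**Proof.** For $m<2D$, we have $u\le r_m$ and $v\le q_m$. For $m\ge2D$, each mean squared error is at most $e^{-m/4}/4\le1/m$, which gives Assumption 2.1. If $t\le m/4$, the errors are nonzero with probability at most $e^{-t}$. If $t>m/4$, they are at most $1/2<\sqrt{t/m}$. ∎

### E.1 Proof of Theorem 3.1

For the upper bound, run the search estimator with $Q'=\lfloor\min(Q/3,e^s)\rfloor$ calls in each rotation and $m=\lfloor n\log Q'/(24s)\rfloor$. Then $m\to\infty$, $m\le n/6$ and $Q'e^{-12sm/n}\ge\sqrt{Q'}\to\infty$. Since $m\asymp\min(n,\,n\log Q/s)$, Theorem 2.1 gives the stated expansion.

For the lower bound, Theorem 2.4 covers the terms $n^{-\gamma}$ and $s/n$. For the middle term, let $\pi=s/(2n)$, $L=n^3$ and
$$D=\lceil2\log Q/\pi\rceil,\qquad u=(2D)^{-a}/2,\qquad v=(2D)^{-b}/2 .$$

Under $\Pi_0$, the distribution is unconfounded with $x$ uniform on $[L]$. There are no outliers, and the learner always returns $(0,0)$.

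Under $\Pi_1$, draw $\lambda$ uniformly. Independently, draw $U\subset[L]$ by including each point with probability $1-\pi$. The DGP indexed by $(U,\lambda)$ is as follows.

- The clean distribution is confounded by $\lambda$, with $x$ uniform on $U$.
- Huber outliers occur with probability $1-|U|/L$. They have $x$ uniform on $[L]\setminus U$ and the same conditional law $K_{\lambda(x)}$.
- The learner returns $(-u\lambda,v\lambda)$ if its input has at least $D$ distinct controls and all its controls lie in $U$. Otherwise it returns $(0,0)$.

By Chebyshev's inequality, $1-|U|/L\le3\pi/2$ w.p.a. 1. We condition $\Pi_1$ on this event, which changes it by $o(1)$ in total variation. Then $|O|\le s$ w.p.a. 1, and $|U|\ge L/2$.

We check the hypothesis of Lemma E.1. Let $2D\le m\le n$. If $m$ clean rows have fewer than $D$ distinct controls, then at least $m/2$ of them repeat an earlier control. Each repeat has conditional probability at most $n/|U|\le2/n^2$. So the learner fails with probability at most $2^m(2/n^2)^{m/2}\le e^{-m/4}$.

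We now compare the laws of $\widehat\beta$. Before the conditioning, the observed controls are i.i.d. uniform on $[L]$, and the observed sample is independent of $U$. Run the procedure on this sample and answer $(0,0)$ to every call. The calls made in this run are independent of $U$. The true learner would answer one of them differently with probability at most
$$Q(1-\pi)^D\le1/Q\to0 .$$
Outside this event, the two runs coincide. By $(\ast)$, the run with zero answers is within total variation distance $1/n$ of the run under $\Pi_0$. Lemma D.1 applies, and (9) gives $\Delta_n\gtrsim D^{-\gamma}\asymp(s/(n\log Q))^\gamma$. ∎

### E.2 Proof of Theorem 3.2

Choose rationals $\kappa$ and $c\in(0,1)$ such that $1-\omega<c\kappa<\kappa<1/(2\gamma)$, and let $D=\lfloor n^\kappa\rfloor$. Let $u$ and $v$ be the largest powers of two not exceeding $(2D)^{-a}/2$ and $(2D)^{-b}/2$.

The controls are $x=(z,z',\zeta)\in\mathbb F_2^D\times\mathbb F_2^D\times\mathbb F_2$. The set $\mathcal P_n$ consists of the following distributions.

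- $P_\emptyset$ is unconfounded, with $x$ uniform.
- For $\tau\in\mathbb F_2^D$, the distribution $P_\tau$ has $z,z'$ independent and uniform, and $\zeta=\langle z,\tau\rangle$. It is confounded by $\lambda_\tau(x)=(-1)^{\langle z',\tau\rangle}$.

Given $m\ge2D$ rows, the learner solves the system $\zeta_i=\langle z_i,\tau\rangle$ by Gaussian elimination. If the solution exists and is unique, it returns $(-u\lambda_\tau,v\lambda_\tau)$. In all other cases, including $m<2D$, it returns $(0,0)$.

Under $P_\tau$, the solution fails to be unique with probability at most $2^{D-m}$. Under $P_\emptyset$, a solution exists with probability at most $2^{D-m}$. Both bounds follow from a union bound over $\mathbb F_2^D$. Since $2^{D-m}\le e^{-m/4}$ for $m\ge2D$, Lemma E.1 applies.

Suppose now that a polynomial-time estimator is $\sqrt n$-consistent along all the sequences in the theorem. Because $\kappa<1$, every large $D$ equals $\lfloor n^\kappa\rfloor$ for some $n$ that is polynomial in $D$. Take $2n$ pairs $(z_i,\zeta_i)$ and $(z_i',\zeta_i')$ from the testing problem of Assumption 3.1. Set $x_i=(z_i,z_i',\zeta_i)$, and draw $(d_i,y_i)$ from $K_\ell$ with $\ell=(-1)^{\zeta_i'}$.

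If the pairs are uniform, this is a clean sample from $P_\emptyset$. If they are noisy parities of $\tau$, a row in which neither bit was flipped has law $P_\tau$. The sample is then a Huber contamination of $P_\tau$ with $p\le2D^{-c}$. As $c\kappa>1-\omega$, we have $2np\le s$ for large $n$.

By (9), the two coefficients differ by $\Delta_n\gtrsim n^{-\kappa\gamma}$, and $\sqrt n\,\Delta_n\to\infty$ because $\kappa\gamma<1/2$. Comparing the estimate with their midpoint therefore solves the testing problem in polynomial time, with error probabilities tending to zero. This contradicts Assumption 3.1. ∎
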